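\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}\def\E{\mathbb E}\def\dbP{\mathbb P}
\def\rd{\,\mathrm d}\def\md{\mathrm d}
\def\h{\widehat}\def\wt{\widetilde}\def\e{\varepsilon}
\def\lan{\langle}\def\ran{\rangle}
\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cK{\mathcal K}
\def\cM{\mathcal M}\def\cN{\mathcal N}\def\cR{\mathcal R}\def\cS{\mathcal S}
\def\cU{\mathcal U}\def\cV{\mathcal V}\def\cZ{\mathcal Z}
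\def\BA{\mathbf A}\def\BK{\mathbf K}\def\BL{\mathbf L}
\DeclareMathOperator{\Ran}{Ran}\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Rank}{Rank}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Bounded controls for exactly controllable\\ linear mean-field systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which states of a linear mean-field stochastic differential equation can be steered exactly to zero by a control obeying an almost sure bound. The system is assumed exactly controllable, with constant coefficients and a one-dimensional Brownian motion. On a fixed horizon, bounded controls are dense among the controls joining two deterministic states. When the bound is fixed and the horizon is free, the null controllable region lies between two tubes around a subspace, which we determine. Without mean-field terms, the region is the whole space if and only if all moments of the uncontrolled system grow at most polynomially. With mean-field terms, even exponential decay of all moments is not sufficient. On this subspace, in dimension $n$, the minimal time grows at most like $\|x_0\|^{(n+1)2^{n-1}}$, and for even $n$ some systems need time of order at least $\|x_0\|^{n2^{n-1}}$. Without mean-field terms, the worst-case exponent is exactly $2^{n-1}$.
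\end{abstract}

\noindent{\bf Keywords:} mean-field control system, bounded control, null controllable region, minimal time

\medskip
\noindent{\bf AMS 2020 subject classification:} 60H10, 93B05, 93E20

\section{Introduction}

We consider the controlled linear mean-field stochastic differential equation (MF-SDE)
\begin{equation}\label{mf}
\begin{aligned}
\md x(t)={}&\{Ax(t)+\bar A\E[x(t)]+Bu(t)+\bar B\E[u(t)]\}\rd t\\
&+\{Cx(t)+\bar C\E[x(t)]+Du(t)+\bar D\E[u(t)]\}\rd W(t),\qquad t\ge0.
\end{aligned}
\end{equation}
The state takes values in $\R^n$ and the control in $\R^m$. The coefficients are constant matrices, and $W$ is a one-dimensional Brownian motion. Let $\cU(T,x_0,x_T)$ be the set of square-integrable adapted controls that steer $x(0)=x_0$ to $x(T)=x_T$ almost surely. Write $\|u\|_\infty$ for the essential supremum of $\|u(t,\omega)\|$ over both variables. We study the following minimal amplitude problem.

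\smallskip
\noindent{\bf Problem (AP)$_{x_0}$.} For $x_0\in\R^n$, set
\[
\nu(T,x_0)=\inf\{\|u\|_\infty\mid u\in\cU(T,x_0,0)\},\qquad
\nu(x_0)=\lim_{T\to\infty}\nu(T,x_0).
\]
Decide when $\nu(T,x_0)$ is finite, when it tends to zero, and how fast.

\smallskip
Closely related objects are the minimal time and the null controllable region,
\[
T^*(x_0)=\inf\{T>0\mid \|u\|_\infty\le1\text{ for some }u\in\cU(T,x_0,0)\},\qquad
\cK=\{x_0\mid T^*(x_0)<\infty\}.
\]
The horizon is always deterministic, and $\inf\emptyset=\infty$.

The problem is suggested by the work of An, Gao and Wang \cite{AGW}, who represent the element of $\cU(T,x_0,x_T)$ of least $L^2$ norm through Riccati equations. In \cite[Example 4.12]{AGW} both endpoints are deterministic, but the first component $u_1^*$ of that control is random. It is in fact unbounded. With the constant $\lambda>0$ of that example, the process $q(t)=\lambda/(2-t)-u_1^*(t)$ solves $\md q=(a(t)-q/2)\rd t+q\rd W$ with $a(t)>0$, so $q(t)\ge\frac\lambda2e^{W(t)-t}$. No actuator of finite range can produce such a control. One therefore wants to know what bounded controls can do.

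For a controllable ordinary differential equation $\dot x=Ax+Bu$, the answer is classical \cite{LM,SB,HL}. One has $\nu(x_0)=0$ exactly on the spectral subspace of $A$ for the closed left half-plane, and there $T^*$ grows at most linearly.

For stochastic differential equations (SDEs), exact controllability with $L^2$ controls was characterized by Peng \cite{Peng}, and an $L^p$ theory was developed in \cite{WYYY}. L\"u and Wang \cite{LW} recently classified null, approximate and exact controllability with $L^2$ controls for arbitrary $D$. Time and norm optimal controls are compared in \cite{Wang}. For \eqref{mf}, rank, Gramian and Hautus conditions are given in \cite{Goreac,Yu,GLZ,SYZ,AGW}. In particular, exact controllability forces
\begin{equation}\label{rank}
\Rank D=\Rank(D+\bar D)=n;
\end{equation}
see \cite[Theorem 3.2]{AGW}. Constrained controls do appear in stochastic viability and stochastic target problems \cite{BPQR,ST}, where the relevant sets are described by geometric partial differential equations. To our knowledge, the classical theorem on bounded controls has no counterpart for \eqref{mf}, even without mean-field terms.

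Our first result is that, under \eqref{rank}, bounded controls are dense in $\cU(T,x_0,x_T)$ whenever $x_0$ and $x_T$ are deterministic (Theorem \ref{t-dense}). Without \eqref{rank}, a null controllable system may have states that no bounded control steers to zero.

The main result concerns long horizons. Put $\h A=A+\bar A$ and $\h C=C+\bar C$. Call a subspace \emph{tame} if it is invariant under $A$ and $C$ and if, on it, every finite product of the matrices
\[
e^{t(A-C^2/2)}\quad(t\ge0),\qquad e^{wC}\quad(w\in\R)
\]
has spectral radius at most one. Let $\cV$ be the largest tame subspace whose elements are null controllable for the SDE with coefficients $A,B,C,D$. Let $\cE$ be the spectral subspace of $\h A$ for the closed left half-plane. For an exactly controllable system we prove
\begin{equation}\label{main}
\nu(x_0)=0\quad\Longleftrightarrow\quad
x_0\in\cE\ \text{ and }\ \h C\h A^{\,i}x_0\in C\cV\ \text{ for }0\le i<n;
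\end{equation}
see Theorem \ref{t-main}. The space on the right is $C\cV$, which may be smaller than $\cV$. This reflects an obstruction that no finite moment detects: the mean cannot be made to react to the noise that it generates.

Finally, we estimate the minimal time of the states in \eqref{main}. It is $O(\|x_0\|^{\alpha})$ for large $x_0$, with $\alpha=(n+1)2^{n-1}$ in general and $\alpha=2^{n-1}$ without mean-field terms. The second exponent is optimal for every $n$. For even $n$, the first cannot be lowered below $n2^{n-1}$ (Theorem \ref{t-sharp}). Thus noise raises the deterministic exponent $1$ to one that is exponential in the dimension.

The proof of \eqref{main} has three steps.
\begin{enumerate}[(i)]
\item Under a small null control, the fluctuation $x-\E[x]$ must stay uniformly close to $\cV$. A change of measure then gives the necessary conditions; see Section \ref{s-nec}.
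\item By superposing bounded null controls, we reduce sufficiency to a system whose drift and diffusion are forced directly; see Section \ref{s-red}.
\item On a tame subspace, we construct a small nonlinear feedback in the diffusion which cancels the martingale part of a convex function of the state. This confines the state almost surely to a box whose side lengths are successive squares; see Section \ref{s-conf}.
\end{enumerate}
Tangency of the diffusion to a level set is the basic mechanism of stochastic viability \cite{BPQR}. Hierarchies of scales are familiar from deterministic saturated feedback \cite{Teel}. The link between high moments of a linear SDE and its associated bilinear control system goes back to \cite{AOP,AK}.

Section \ref{s-pre} collects the preliminary material. Section \ref{s-fixed} treats a fixed horizon. Section \ref{s-long} treats long horizons and ends with the lower bounds and examples.

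\section{Preliminaries}\label{s-pre}

\subsection{Notation}

The filtration $\mathbb F=\{\cF_t\}_{t\ge0}$ is the augmented natural filtration of $W$, and all processes are progressively measurable. The Euclidean norm is $\|\cdot\|$, and for $p<\infty$ the norm of $L^p(\Omega)$ is $\|\cdot\|_p$. As in \cite{AGW}, we write $\bar\xi=\E[\xi]$ and $\wt\xi=\xi-\bar\xi$ for a random vector, and $\h H=H+\bar H$ for a coefficient of \eqref{mf}. The letter $c$ denotes a positive constant that may change from line to line.

A control in $\cU(T,x_0,0)$ and its state are extended by zero after time $T$. In particular, $\nu(T,x_0)$ is nonincreasing in $T$. By linearity, $\nu(T,\cdot)$ and $\nu(\cdot)$ are seminorms with values in $[0,\infty]$. We put
\[
\cN=\{x_0\in\R^n\mid\nu(x_0)=0\}.
\]
The \emph{reduced system} is
\begin{equation}\label{red}
\md x=(Ax+Bu)\rd t+(Cx+Du)\rd W.
\end{equation}
It is a special case of \eqref{mf}. Its limiting amplitude is denoted by $\nu_0(\cdot)$.

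\subsection{Exact controllability and the backward system}

\begin{definition}
The system \eqref{mf} is \emph{exactly controllable} if $\cU(T,x_0,x_T)\ne\emptyset$ for all $T>0$, $x_0\in\R^n$ and $x_T\in L^2_{\cF_T}(\Omega;\R^n)$.
\end{definition}

Assume \eqref{rank}. We recall the change of variables in \cite[Section 4.1]{AGW}. Let $D^\dagger=D^\top(DD^\top)^{-1}$, and let the columns of $U$ form an orthonormal basis of $\Ker D$. Set
\[
\BA=A-BD^\dagger C,\qquad \BK=BD^\dagger,\qquad \BL=BU.
\]
Define $\h D^\dagger,\h U,\h\BA,\h\BK,\h\BL$ in the same way from $\h A,\h B,\h C,\h D$. For $v\in L^2_{\mathbb F}(0,T;\R^{m-n})$, the backward equation
\begin{equation}\label{bw}
\md x=\big(\BA\wt x+\h\BA\bar x+\BK\wt z+\h\BK\bar z+\BL\wt v+\h\BL\bar v\big)\rd t+z\rd W,\qquad x(T)=x_T,
\end{equation}
has a unique square-integrable solution $(x,z)$. The formula
\begin{equation}\label{uv}
u=D^\dagger(\wt z-C\wt x)+U\wt v+\h D^\dagger(\bar z-\h C\bar x)+\h U\bar v
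\end{equation}
defines a continuous affine bijection from $\{v\mid x(0)=x_0\}$ onto $\cU(T,x_0,x_T)$.

Let $\cR$ be the smallest subspace that contains $\Ran\BL$ and is invariant under $\BA$ and $\BK$. We use the following form of Peng's criterion \cite{Peng}; see \cite[Theorem 2.2 and Lemma 2.6]{SYZ}.

\begin{lemma}\label{l-R}
Let $\Rank D=n$ and $T>0$. A vector $x_0$ can be steered to zero at time $T$ in \eqref{red} by a square-integrable control if and only if $x_0\in\cR$.
\end{lemma}

\subsection{Bounded It\^o processes}

Call an It\^o process \emph{regular} if the process, its drift and its diffusion coefficient are all bounded.

\begin{lemma}\label{l-reg}
If $x_0,x_T\in\R^n$ and $u\in\cU(T,x_0,x_T)$ is bounded, then the state is regular on $[0,T]$.
\end{lemma}

\begin{proof}
The mean $\bar x$ is continuous. Since $\wt x(T)=0$, we have
$\wt x(t)=-\E\big[\int_t^Te^{A(t-s)}B\wt u(s)\rd s\mid\cF_t\big]$.
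Hence $x$ is bounded, and so are both coefficients in \eqref{mf}.
\end{proof}

The second part of the next lemma is a stochastic version of Landau's inequality between a function and its first two derivatives.

\begin{lemma}\label{l-landau}
Let $\md X=a\rd t+b\rd W$ and $\md Y=a'\rd t+b'\rd W$ be regular real processes on $[0,\infty)$.
\begin{enumerate}[\rm(i)]
\item There are no $\delta>0$ and interval $I$ of positive length such that $b\ge\delta$ a.e.\ on $I\times\Omega$.
\item Suppose that $|a-Y|\le2$ and $|a'|\le2$, or that $|b-Y|\le2$ and $|b'|\le2$. If $\|Y\|_\infty>2$, then
\[
\|X\|_\infty\ge\tfrac18\big(\|Y\|_\infty-2\big)^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On any bounded time interval, let $\E^\theta$ be the expectation under the equivalent measure for which $W(t)-\theta t$ is a Brownian motion. Then
\begin{equation}\label{girs}
2\|X\|_\infty\ge\Big|\E^\theta\Big[\int_t^{t+s}(a+\theta b)\rd r\Bigm|\cF_t\Big]\Big|.
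\end{equation}
Letting $\theta\to\infty$ proves (i).

For (ii), fix $t\ge0$ and $\ell>0$, and let $\varsigma$ be the sign of $Y(t)$. In the first case $\E[\varsigma Y(t+r)\mid\cF_t]\ge|Y(t)|-2r$. Thus \eqref{girs} with $\theta=0$ and $s=\ell$ gives
\begin{equation}\label{land}
2\|X\|_\infty\ge\ell\big(|Y(t)|-2\big)-\ell^2\quad\text{a.s.}
\end{equation}
In the second case $\E^\theta[\varsigma Y(t+r)\mid\cF_t]\ge|Y(t)|-(2\theta+\|a'\|_\infty)r$ for $\theta>0$. Taking $s=\ell/\theta$ in \eqref{girs} and letting $\theta\to\infty$ gives \eqref{land} again. Now take the supremum over $(t,\omega)$ and choose $\ell=(\|Y\|_\infty-2)/2$.
\end{proof}

\subsection{Tame subspaces}

The notions in this subsection apply to any pair $(A,C)$ of real square matrices. Put $A^\circ=A-C^2/2$. For $t>0$, let $\cS_t$ be the set of all products
\[
e^{w_qC}e^{t_qA^\circ}\cdots e^{w_1C}e^{t_1A^\circ}e^{w_0C},\qquad w_i\in\R,\quad t_i\ge0,\quad t_1+\dots+t_q=t.
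\]
Let $\cS$ be the closure of the semigroup $\bigcup_{t>0}\cS_t$. A subspace is called \emph{invariant} if it is invariant under $A$ and $C$, or equivalently under $\cS$. The pair is \emph{irreducible} if it has no invariant subspace other than zero and the whole space.

Let $\md\Phi=A\Phi\rd t+C\Phi\rd W$ with $\Phi(0)=I$. We have the Doss--Sussmann formula \cite{Doss,Suss}
\[
\Phi(t)=e^{W(t)C}Y(t),\qquad \dot Y=e^{-WC}A^\circ e^{WC}Y,\qquad Y(0)=I.
\]
Replacing $W$ by step functions, with an arbitrary value at time $t$, produces exactly the elements of $\cS_t$. The result is continuous under bounded a.e.\ convergence of the path together with convergence of its final value. Since Wiener measure has full support,
\begin{equation}\label{supp}
\text{the support of the law of $\Phi(t)$ is the closure of $\cS_t$.}
\end{equation}

\begin{definition}
The pair $(A,C)$ is \emph{tame} if every element of $\cS$ has spectral radius at most one. A subspace is \emph{tame} if it is invariant and the restricted pair is tame.
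\end{definition}

A sum of tame subspaces is tame. Hence $\cR$ contains a largest tame subspace, possibly zero. This is the space $\cV$ of the introduction.

By choosing a maximal chain of invariant subspaces, any pair can be put in block upper triangular form $(A_{ji}),(C_{ji})$, $1\le j\le i\le k$, with irreducible diagonal pairs $(A_j,C_j)=(A_{jj},C_{jj})$. The pair is tame if and only if every diagonal pair is tame. Part (i) below combines Burnside's trace argument (see \cite{RR}) with the norm construction of Rota and Strang \cite{RS}.

\begin{lemma}\label{l-dich}
Let $(A,C)$ be an irreducible pair on $\R^d$.
\begin{enumerate}[\rm(i)]
\item If it is tame, there is a norm in which all elements of $\cS$ are contractions. Moreover, $C$ is skew-symmetric in a suitable basis.
\item If it is not tame, there are $p\in[2,\infty)$ and $\tau>0$ such that $\|\Phi(\tau)\xi\|_p\ge2\|\xi\|$ for all $\xi\in\R^d$.
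\end{enumerate}
\end{lemma}

\begin{proof}
(i) The linear span $\mathfrak A$ of $\cS$ is an algebra containing $I$. The set
\[
\mathfrak J=\{X\in\mathfrak A\mid\tr(XY)=0\text{ for all }Y\in\mathfrak A\}
\]
is an ideal. Its elements are nilpotent, because all their powers have trace zero. By Engel's theorem they have a nonzero common kernel. This kernel is invariant, so $\mathfrak J=0$. Choose a basis $S_1,S_2,\dots$ of $\mathfrak A$ in $\cS$. Then $\max_i|\tr(XS_i)|$ is a norm on $\mathfrak A$, and it is at most $d$ on $\cS$. Hence $\cS$ is bounded, and $\sup_{S\in\cS}\|S\xi\|$ is the required norm. The group $\{e^{wC}\}$ is bounded, so it preserves an inner product.

(ii) Now $\cS$ is unbounded. The vectors with bounded orbit form a proper invariant subspace, which must be zero. By compactness, there are finitely many matrices $S_i\in\cS_{t_i}$, with $0<t_i\le t_*$, such that each unit vector $\xi$ satisfies $\|S_i\xi\|>3$ for some $i$.

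Given $\tau$, apply such matrices successively, tripling the norm each time, until less than $t_*$ of the time $\tau$ remains. Fill the remaining time $r$ with $e^{rA^\circ}$, which loses at most a fixed factor. If $\tau$ is large, this gives, for every unit vector $\xi$, a matrix $S\in\cS_\tau$ with $\|S\xi\|>3$. By \eqref{supp}, $\dbP(\|\Phi(\tau)\xi\|>3)>0$. This probability is lower semicontinuous in $\xi$, so it is at least some $q>0$ on the unit sphere. Choose $p\ge2$ with $3q^{1/p}\ge2$.
\end{proof}

We shall often use the directly forced system
\begin{equation}\label{forced}
\md\xi=(A\xi+f)\rd t+(C\xi+g)\rd W.
\end{equation}
In triangular form, each block of $\xi$ solves an equation of the form
\begin{equation}\label{block}
\md\eta=(A_j\eta+\beta)\rd t+(C_j\eta+\sigma)\rd W,
\end{equation}
where $\beta$ and $\sigma$ are linear in $f$, $g$ and the blocks of higher index. Let $\Phi_j$ be the fundamental solution of $(A_j,C_j)$, and put $\Phi_j(t,s)=\Phi_j(t)\Phi_j(s)^{-1}$. For $p\ge2$ and $0\le t-s\le\tau$, the standard SDE estimate gives
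\begin{equation}\label{step}
\|\eta(t)-\Phi_j(t,s)\eta(s)\|_p\le c_{p,\tau}\operatorname*{ess\,sup}_{s\le r\le t}\big(\|\beta(r)\|_p+\|\sigma(r)\|_p\big).
\end{equation}

\begin{lemma}\label{l-mom}
Let $(A,C)$ be a tame pair on $\R^d$ and $p\in[2,\infty)$. The solutions of \eqref{forced} satisfy
\[
\|\xi(t)\|_p\le c_p(1+t)^d\big(\|\xi(0)\|+\|f\|_\infty+\|g\|_\infty\big),\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
By \eqref{supp}, $\Phi_j(t,s)$ is a.s.\ a contraction in the norm of Lemma \ref{l-dich}(i). Summing \eqref{step} over unit intervals in that norm gives
\[
\|\eta(t)\|_p\le c\|\eta(0)\|+c(1+t)\operatorname*{ess\,sup}_{r\le t}\big(\|\beta(r)\|_p+\|\sigma(r)\|_p\big).
\]
Apply this to the blocks $j=k,k-1,\dots,1$ in turn.
\end{proof}

\section{Bounded controls on a fixed horizon}\label{s-fixed}

A bounded input $v$ need not produce a bounded integrand $z$ in \eqref{bw}. We therefore work with inputs for which \eqref{bw} can be solved explicitly.

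\begin{theorem}\label{t-dense}
Assume \eqref{rank}, and let $T>0$ and $x_0,x_T\in\R^n$. The bounded controls in $\cU(T,x_0,x_T)$ are dense in that set for the $L^2$ norm. In particular, if \eqref{mf} is exactly controllable, then $\nu(T,\cdot)$ is finite on $\R^n$.
\end{theorem}

\begin{proof}
Let $\cG$ be the space of bounded inputs $v$ for which the solution $(x,z)$ of \eqref{bw} with terminal value zero is bounded.

\smallskip\noindent{\bf Step 1: $\cG$ is dense.}
Let $\kappa$ be a real step function and $w:[0,T]\to\mathbb C^{m-n}$ a bounded measurable function. The process
\[
\chi(t)=\exp\Big(\mathrm i\int_0^t\kappa\rd W+\frac12\int_0^t\kappa^2\rd s\Big)
\]
is bounded, has mean one, and satisfies $\md\chi=\mathrm i\kappa\chi\rd W$. Solve the ordinary differential equations
\[
\dot F=(\BA+\mathrm i\kappa\BK)F+\BL w,\qquad
\dot G=\h\BA G+\mathrm i\kappa\h\BK F+\h\BL w,\qquad F(T)=G(T)=0.
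\]
Then
\[
v=\chi w,\qquad x=(\chi-1)F+G,\qquad z=\mathrm i\kappa\chi F
\]
solve \eqref{bw} with terminal value zero. Hence $\operatorname{Re}(\chi w)\in\cG$.

Suppose that $v_0$ is orthogonal to $\cG$. Then, for a.e.\ $t$, we have $\E[\chi(t)v_0(t)]=0$ for all $\kappa$ with rational values and rational jump times. The corresponding variables $\chi(t)$ are total in $L^2_{\cF_t}(\Omega;\mathbb C)$, so $v_0=0$.

\smallskip\noindent{\bf Step 2: The endpoint constraint.}
Let $\Lambda v$ be the initial value of the solution of \eqref{bw} with terminal value zero. The operator $\Lambda$ is continuous and has finite rank. By Step 1, $\Lambda\cG=\Ran\Lambda$, so $\Lambda$ has a linear right inverse $J:\Ran\Lambda\to\cG$. Given any $v$, choose $v_i\in\cG$ with $v_i\to v$. The inputs $v_i+J\Lambda(v-v_i)$ belong to $\cG$, converge to $v$, and have the same image under $\Lambda$ as $v$.

A deterministic terminal value $x_T$ adds the bounded pair $(e^{\h\BA(t-T)}x_T,0)$ to $(x,z)$. The theorem now follows from \eqref{uv}.
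\end{proof}

Thus, for deterministic endpoints, the minimal norm of \cite{AGW} is also the infimum of the $L^2$ norm over bounded admissible controls. The rank condition cannot be omitted.

\begin{example}\label{e-rank}
Consider $\md x_1=u_1\rd t+u_2\rd W$, $\md x_2=u_2\rd t$. Every state can be steered to zero in $L^2$: remove $x_2$ with $u_2$ on $[0,T/2]$, and then remove $x_1$ with $u_1$. Suppose that a null control is bounded. Applying $\E^\theta$ to $x_1-\theta x_2$ gives $|x_1(0)-\theta x_2(0)|\le T\|u\|_\infty$ for every $\theta\in\R$. Hence $x_2(0)=0$.
\end{example}

\section{The minimal amplitude on long horizons}\label{s-long}

Throughout this section, \eqref{mf} is exactly controllable. Set
\[
\cM=\{x_0\in\cE\mid\h C\h A^{\,i}x_0\in C\cV\text{ for }0\le i<n\}.
\]
By the Cayley--Hamilton theorem, $\h A\cM\subseteq\cM$. Our aim is to prove that $\cN=\cM$.

\subsection{Necessary conditions}\label{s-nec}

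We begin with the reduced system, which need not be exactly controllable.

\begin{lemma}\label{l-red}
There is $c>0$ such that $\dist(\xi,\cV)\le c\,\nu_0(\xi)$ for all $\xi\in\R^n$.
\end{lemma}

\begin{proof}
By Lemma \ref{l-R} and Theorem \ref{t-dense}, $\nu_0$ is finite exactly on $\cR$. Let $\cZ\subseteq\cR$ be its kernel. Equivalence of norms on $\cR/\cZ$ gives $\dist(\cdot,\cZ)\le c\nu_0$. It therefore suffices to prove that $\cZ$ is tame.

Take $\xi_0\in\cZ$. For $\e>0$, let $x^\e$ be a trajectory of \eqref{red} that starts at $\xi_0$, has a control bounded by $\e$, and vanishes after a deterministic time. Freezing the Brownian path on $[0,t]$ shows that $\nu_0(x^\e(t))\le\e$ a.s. Hence
\begin{equation}\label{near}
\dist(x^\e(t),\cZ)\le c\e\quad\text{a.s.},\qquad t\ge0.
\end{equation}

\smallskip\noindent{\bf Step 1: $\cZ$ is invariant.}
As $\e\to0$, $x^\e(t)$ converges to $\Phi(t)\xi_0$ in $L^2$. By \eqref{near}, the process $\Phi\xi_0$ stays in $\cZ$. So do its drift $A\Phi\xi_0$ and its diffusion coefficient $C\Phi\xi_0$. Continuity at $t=0$ gives $A\xi_0,C\xi_0\in\cZ$.

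\smallskip\noindent{\bf Step 2: $\cZ$ is tame.}
Put the restricted pair in triangular form. Suppose that some diagonal pair is not tame, and let $j$ be the largest index of such a pair. Let $p$ and $\tau$ be given by Lemma \ref{l-dich}(ii) for $(A_j,C_j)$. Choose $\xi_0\ne0$ supported in block $j$.

By \eqref{near} and Step 1, the orthogonal projection $\xi$ of $x^\e$ onto $\cZ$ solves \eqref{forced} in $\cZ$, with $\|f\|_\infty+\|g\|_\infty\le c\e$. The blocks of index greater than $j$ form a tame system and start at zero. By Lemma \ref{l-mom}, their $L^p$ norm at time $t$ is at most $c\e(1+t)^n$.

Put $a_i=\|\xi_j(i\tau)\|_p$. The matrix $\Phi_j((i+1)\tau,i\tau)$ is independent of $\cF_{i\tau}$ and has the law of $\Phi_j(\tau)$. Thus \eqref{step} gives
\[
a_{i+1}\ge2a_i-c\e(1+i)^n.
\]
Since $a_i=0$ for large $i$, we obtain $a_0\le c\e\sum_{i\ge0}2^{-i}(1+i)^n$. The constant is independent of $\e$, while $a_0>0$ is fixed. This is a contradiction.
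\end{proof}

\begin{proposition}\label{p-nec}
We have $\cN\subseteq\cM$.
\end{proposition}

\begin{proof}
Let $x_0\in\cN$ and $\e>0$. Choose $T\ge1$ and $u\in\cU(T,x_0,0)$ with $\|u\|_\infty\le\e$, and let $x$ be its state. The constants below do not depend on $\e$ or $T$.

\smallskip\noindent{\bf Step 1: The mean.}
Let $\Pi_+$ be the spectral projection of $\h A$ for the open right half-plane. Then
\[
\|\Pi_+x_0\|=\Big\|\int_0^Te^{-\h At}\Pi_+\h B\bar u(t)\rd t\Big\|\le c\e.
\]
Hence $x_0\in\cE$.

\smallskip\noindent{\bf Step 2: The fluctuation.}
Fix $t<T$, and let $\mathcal H$ be generated by the increments of $W$ after time $t$. Conditional expectation given $\mathcal H$ preserves means and commutes with Lebesgue and It\^o integration over $[t,s]$. Therefore $x'=\E[x\mid\mathcal H]$ solves \eqref{mf} on $[t,T]$ with the control $u'=\E[u\mid\mathcal H]$. Its endpoints are $x'(t)=\bar x(t)$ and $x'(T)=0$.

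The pair $(x-x',u-u')$ is centered, so it solves \eqref{red}. It joins $\wt x(t)$ to zero with a control bounded by $2\e$. Freezing the path on $[0,t]$ gives $\nu_0(\wt x(t))\le2\e$ a.s. By Lemma \ref{l-red},
\begin{equation}\label{nearV}
\dist(\wt x(t),\cV)\le c\e\quad\text{a.s.}
\end{equation}

\smallskip\noindent{\bf Step 3: The noise generated by the mean.}
Let $y\perp C\cV$ and $\psi(t)=\lan y,\h Ce^{\h At}x_0\ran$. On $[0,1]$ we have $\|\bar x(t)-e^{\h At}x_0\|\le c\e$. Together with \eqref{nearV}, this shows that the diffusion coefficient of $\lan y,x\ran$, namely
\[
\lan y,C\wt x+\h C\bar x+D\wt u+\h D\bar u\ran,
\]
differs from $\psi$ by at most $c\e$ on $[0,1]\times\Omega$.

The process $\lan y,x\ran$ is regular by Lemma \ref{l-reg}. If $\psi$ were not identically zero on $[0,1]$, then for small $\e$ either this process or its negative would contradict Lemma \ref{l-landau}(i). Hence $\psi=0$. Differentiating at $t=0$ gives $\h C\h A^{\,i}x_0\in C\cV$ for all $i$.
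\end{proof}

\subsection{Reduction to a directly forced system}\label{s-red}

\begin{lemma}\label{l-real}
There is $c>0$ with the following property. Let $T>0$, and suppose that
\begin{equation}\label{mff}
\md X=(A\wt X+\h A\bar X+f)\rd t+(C\wt X+\h C\bar X+g)\rd W,\qquad X(0)=x_0,\quad X(T)=0,
\end{equation}
where $f,g$ are bounded and $\wt f,\wt g$ take values in $\cR$. Then
\[
\nu(T+1,x_0)\le c\big(\|f\|_\infty+\|g\|_\infty\big).
\]
\end{lemma}

\begin{proof}
Extend $X,f,g$ by zero after $T$, and put $u^0=D^\dagger\wt g+\h D^\dagger\bar g$. Then $X$ solves \eqref{mf} with the control $u^0$ and the additional drift
\[
\phi=f-\BK\wt g-\h\BK\bar g.
\]
Since $\BK\cR\subseteq\cR$, the process $\wt\phi$ takes values in $\cR$. We remove this drift by superposition.

Fix bases of $\R^n$ and of $\cR$. By Theorem \ref{t-dense}, the $i$th vector of the first basis is joined to zero on $[0,1]$ by a bounded state--control pair $P_i$ of \eqref{mf}. By the same theorem and Lemma \ref{l-R}, the $j$th vector of the second basis is joined to zero on $[0,1]$ by a bounded pair $P'_j$ of \eqref{red}. Regard these pairs as bounded progressive functionals of the Brownian path that vanish after time $1$.

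Let $\bar\phi_i$ and $\wt\phi_j$ be the coordinates of $\bar\phi$ and $\wt\phi$ in the two bases, and let $W^s=W(s+\cdot)-W(s)$. For $t\ge s$, define
\[
\big(X_s(t),u_s(t)\big)=\sum_i\bar\phi_i(s)P_i(t-s,W^s)+\sum_j\wt\phi_j(s)P'_j(t-s,W^s).
\]
The second sum is centered, because $\wt\phi_j(s)$ is centered and independent of $W^s$. The mean-field terms therefore vanish on it. It follows that $(X_s,u_s)$ solves \eqref{mf} on $[s,\infty)$, starts at $\phi(s)$, and vanishes after $s+1$. Moreover, $\|u_s\|_\infty\le c\|\phi\|_\infty$.

By the stochastic Fubini theorem, $Y(t)=\int_0^tX_s(t)\rd s$ solves \eqref{mf} with the control $u^1(t)=\int_0^tu_s(t)\rd s$ and the additional drift $\phi$. We have $Y(0)=Y(T+1)=0$. Only $s\in[t-1,t]$ contributes to $u^1(t)$, so $\|u^1\|_\infty\le c\|\phi\|_\infty$. Hence $u^0-u^1\in\cU(T+1,x_0,0)$, with state $X-Y$, and it satisfies the required bound.
\end{proof}

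\subsection{Confinement on a tame subspace}\label{s-conf}

Suppose that $\cV\ne0$, and put the restriction of $(A,C)$ to $\cV$ in triangular form with $k\le n$ blocks. By Lemma \ref{l-dich}(i), we may assume that each $C_j$ is skew-symmetric. Block $j$ also carries a norm $|\cdot|_j$ for which $e^{tA_j^\circ}$ is a contraction for $t\ge0$ and $e^{wC_j}$ is an isometry for all $w$.

The off-diagonal blocks of $C$ may still make the uncontrolled solution unbounded at every positive time. To prevent this, we need smooth versions of the norms $|\cdot|_j$.

\begin{lemma}\label{l-smooth}
For each block $j$ and each $s>0$, there are a smooth function $h$ and a smooth symmetric matrix function $\Psi$ on that block such that
\begin{equation}\label{hprop}
|\eta|_j\le h(\eta)\le|\eta|_j+cs,\quad \|\nabla h\|\le c,\quad
\Psi(\eta)\nabla h(\eta)=\eta,\quad\|\Psi(\eta)\|\le c(s+\|\eta\|).
\end{equation}
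Along any solution of \eqref{block}, $h(\eta)$ has diffusion coefficient $\lan\nabla h(\eta),\sigma\ran$ and drift at most
\begin{equation}\label{hdrift}
c\big(s+\|\beta\|+\|\sigma\|^2/s\big).
\end{equation}
The constant $c$ does not depend on $s$.
\end{lemma}

\begin{proof}
It suffices to treat $s=1$; in general, use $sh(\cdot/s)$ and $s\Psi(\cdot/s)$. Let $Z$ be a standard Gaussian vector and put $h(\eta)=\E|\eta+Z|_j$. This function is smooth, even and convex. It has bounded first and second derivatives and satisfies the first two estimates in \eqref{hprop}.

In any nonzero direction, the second distributional derivative of a norm is a nonzero positive measure. Its Gaussian convolution is strictly positive, so $\nabla^2h$ is positive definite everywhere. Therefore
\[
H(\eta):=\int_0^1\nabla^2h(r\eta)\rd r\ge\frac{I}{c(1+\|\eta\|)},
\]
as one sees by keeping only those $r$ with $\|r\eta\|\le1$. Since $\nabla h(0)=0$, we have $\nabla h(\eta)=H(\eta)\eta$. Take $\Psi=H^{-1}$.

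For $0\le t\le1$, contractivity gives
\[
h(e^{tA_j^\circ}\eta)\le\E|\eta+e^{-tA_j^\circ}Z|_j\le h(\eta)+ct.
\]
Thus $\lan\nabla h,A_j^\circ\eta\ran\le c$. The group $e^{wC_j}$ preserves both $|\cdot|_j$ and the law of $Z$, so $\lan\nabla h,C_j\eta\ran=0$. Differentiating this identity gives $\nabla^2h\,C_j\eta=-C_j^\top\nabla h$. It\^o's formula now reads
\[
\md h(\eta)=\Big[\lan\nabla h,A_j^\circ\eta+\beta-C_j\sigma\ran+\tfrac12\lan\nabla^2h\,\sigma,\sigma\ran\Big]\rd t+\lan\nabla h,\sigma\ran\rd W,
\]
which proves \eqref{hdrift}.
\end{proof}

Given $R\ge1$, define
\[
R_k=R,\qquad R_{j-1}=R_j^2\quad(2\le j\le k),
\]
so that $R_1=R^{2^{k-1}}$. For $0\le l\le k$ and $a>0$, consider the box
\[
Q_l(a)=\{\xi\in\cV\mid\|\xi_j\|\le aR_j\text{ for }j\le l,\ \ \xi_j=0\text{ for }j>l\}.
\]
In particular, $Q_0(a)=\{0\}$. In the next lemma, \eqref{forced} is considered in $\cV$, with $\cV$-valued forcing.

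\begin{lemma}\label{l-conf}
For every $a>0$ there are $b,\delta>0$, independent of $R$, with the following properties.
\begin{enumerate}[\rm(i)]
\item Let $1\le l\le k$, and let $\xi(t_0)\in Q_l(a)$ be $\cF_{t_0}$-measurable. There are $f,g$ bounded by $b$ such that $\xi(t_0+\delta R_l)\in Q_{l-1}(b)$ a.s.
\item Let $\xi(0)\in Q_k(a)$ and $\tau\le\delta R$. Let $\varphi:[0,\tau]\to\cV$ be deterministic and bounded, with $\int_0^\tau\|\varphi\|\rd t\le aR$. There is $g$ bounded by $b$ such that the solution with $f=\varphi$ stays a.s.\ in $Q_k(b)$ on $[0,\tau]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove both parts together. In case (i), put $\tau=\delta R_l$, $\varphi=0$ and $\theta_l(t)=1-(t-t_0)/\tau$. In case (ii), put $l=k$, $t_0=0$ and $\theta_l=1$. In both cases, put $\theta_j=1$ for $j<l$. The number $\delta$ is chosen in Step 2.

\smallskip\noindent{\bf Step 1: The feedback.}
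Let $s_j=R_{j+1}$ for $j<l$, and $s_l=1$. Then
\begin{equation}\label{ratio}
s_j/R_j\le1/R_l,\qquad j\le l.
\end{equation}
Let $h_j,\Psi_j$ be given by Lemma \ref{l-smooth} for block $j$ and $s=s_j$. For $\eta=(\eta_1,\dots,\eta_l)$, define
\[
V(\eta)=\sum_{j\le l}\frac{h_j(\eta_j)}{R_j},\qquad
\gamma_i(t,\eta)=-\theta_i(t)R_i\Psi_i(\eta_i)\sum_{j<i}\frac{C_{ji}^\top\nabla h_j(\eta_j)}{R_j}.
\]
Starting from $\eta_j(t_0)=\xi_j(t_0)$, solve
\begin{equation}\label{eta}
\md\eta_j=\Big(A_j\eta_j+\sum_{j<i\le l}\theta_iA_{ji}\eta_i+\varphi_j\Big)\rd t
+\Big(C_j\eta_j+\sum_{j<i\le l}\theta_iC_{ji}\eta_i+\gamma_j\Big)\rd W,\quad j\le l.
\end{equation}
The coefficients are locally Lipschitz in $\eta$, so a strong solution exists up to explosion. Since $\Psi_i$ is symmetric and $\Psi_i\nabla h_i=\eta_i$, the diffusion coefficient of $V(\eta)$ is
\[
\sum_{j<i\le l}\frac{\theta_i\lan\nabla h_j,C_{ji}\eta_i\ran}{R_j}+\sum_{i\le l}\frac{\lan\nabla h_i,\gamma_i\ran}{R_i}=0.
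\]
Thus $V(\eta)$ has absolutely continuous paths.

\smallskip\noindent{\bf Step 2: A pathwise bound.}
Choose $a_1$, depending on $a$ but not on $R$ or $\delta$, that bounds both $V(\eta(t_0))$ and the total contribution of $\varphi$ to $V$ through \eqref{hdrift}. This is possible by \eqref{hprop}, \eqref{ratio} and the inequalities $R_j\ge R$.

As long as $V\le2a_1+1$, we have $\|\eta_j\|\le cR_j$. Moreover, $\gamma_1=0$ and
\begin{equation}\label{gam}
\|\gamma_i\|\le c\,\frac{R_i(s_i+R_i)}{R_{i-1}}\le c,\qquad 2\le i\le l.
\end{equation}
Here we used $R_{i-1}=R_i^2$. Hence the two sums and $\gamma_j$ in \eqref{eta} are bounded by $cs_j$. By \eqref{hdrift} and \eqref{ratio}, the drift of $V$, apart from the contribution of $\varphi$, is at most $c_1/R_l$. The constant $c_1$ depends on $a$, but not on $R$ or $\delta$.

Take $\delta=1/(2c_1)$. Up to the first time in $[t_0,t_0+\tau]$ at which $V=2a_1+1$, we then have $V\le2a_1+\frac12$. So that level is never reached. The solution exists on the whole interval and satisfies the bounds above.

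\smallskip\noindent{\bf Step 3: The forcing.}
Put $\xi_j=\theta_j\eta_j$ for $j\le l$, and $\xi_j=0$ for $j>l$. Then $\xi$ solves \eqref{forced} with $g_j=\theta_j\gamma_j$ for $j\le l$ and $g_j=0$ for $j>l$. In case (ii), $f=\varphi$. In case (i), the only nonzero block of $f$ is $f_l=-\eta_l/(\delta R_l)$, which is bounded independently of $R$, and $\xi_l(t_0+\tau)=0$. Both assertions follow.
\end{proof}

Applying part (i) for $l=k,k-1,\dots,1$ gives the following.

\begin{corollary}\label{c-steer}
There is $c>0$, independent of $R\ge1$, such that every vector of $Q_k(1)$ can be steered to zero in \eqref{forced} within time $cR^{2^{k-1}}$, by $\cV$-valued processes $f,g$ bounded by $c$.
\end{corollary}

\subsection{The null controllable region and the minimal time}

\begin{theorem}\label{t-main}
Suppose that \eqref{mf} is exactly controllable. Then
\[
\cN=\{x_0\in\cE\mid\h C\h A^{\,i}x_0\in C\cV\text{ for }0\le i<n\}.
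\]
With $\alpha=(n+1)2^{n-1}$, there is a constant $c$, depending only on the coefficients, such that
\begin{equation}\label{rates}
\nu(T,x_0)\le c\,T^{-1/\alpha}\|x_0\|,\qquad T^*(x_0)\le c(1+\|x_0\|)^\alpha
\end{equation}
for all $x_0\in\cN$ and $T\ge1$. If $\bar A,\bar B,\bar C,\bar D$ vanish, then $\cN=\cV$ and \eqref{rates} holds with $\alpha=2^{n-1}$.
\end{theorem}

\begin{proof}
By Proposition \ref{p-nec}, it suffices for the general case to find $c$ and $\rho_0$ such that
\begin{equation}\label{goal}
\nu(c\rho^\alpha,x_0)\le c\qquad\text{whenever }\rho\ge\rho_0,\quad x_0\in\cM,\quad\|x_0\|\le\rho.
\end{equation}
Indeed, homogeneity then gives the first estimate in \eqref{rates} on $\cM$ for large $T$. Theorem \ref{t-dense} extends it to all $T\ge1$. The inclusion $\cM\subseteq\cN$ and the second estimate follow.

\smallskip\noindent{\bf Step 1: The mean.}
For $\rho\ge1$, there is a deterministic path $\mu:[0,\rho]\to\cM$ with
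\begin{equation}\label{mu}
\mu(0)=x_0,\qquad\mu(\rho)=0,\qquad\|\dot\mu-\h A\mu\|\le c,\qquad\|\mu\|\le c\rho^n.
\end{equation}
To see this, it suffices to treat one complex Jordan block $\lambda I+J$ of $\h A|_{\cM}$ and then take real parts. Here $\operatorname{Re}\lambda\le0$ and $Je_i=e_{i+1}$ for $i<d$, where $d\le n$ is the size of the block. Let $\Delta=\operatorname{diag}(\rho,\dots,\rho^d)$, and let $y$ be the component of $x_0$ in this block. The vector $\Delta^{-1}y$ is bounded uniformly in $\rho$, and $(J,e_1)$ is controllable. So there are uniformly bounded $w$ and $q$ on $[0,1]$ with
\[
\dot w=Jw+qe_1,\qquad w(0)=\Delta^{-1}y,\qquad w(1)=0.
\]
Since $\Delta J=\rho J\Delta$, the path $\mu(t)=e^{\lambda t}\Delta w(t/\rho)$ satisfies $\dot\mu=(\lambda I+J)\mu+e^{\lambda t}q(t/\rho)e_1$. This proves \eqref{mu}.

If $\cV=0$, then $\h C\mu=0$, and Lemma \ref{l-real} with $X=\mu$ proves \eqref{goal}. Assume from now on that $\cV\ne0$.

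\smallskip\noindent{\bf Step 2: Confining the fluctuation.}
Since $\h C\cM\subseteq C\cV$, there is a linear map $\Gamma:\cM\to\cV$ with $C\Gamma=\h C$ on $\cM$. Put
\[
R=\rho^{n+1},\qquad \varphi=\Gamma\dot\mu-A\Gamma\mu,\qquad \xi(0)=\Gamma x_0.
\]
By \eqref{mu}, we have $\xi(0)\in Q_k(a)$ and $\int_0^\rho\|\varphi\|\rd t\le aR$, with $a$ independent of $\rho$. For large $\rho$ we also have $\rho\le\delta R$. Let $g$ and $\xi$ be given on $[0,\rho]$ by Lemma \ref{l-conf}(ii).

The process $Y=\xi-\Gamma\mu$ satisfies
\[
\md Y=AY\rd t+(CY+\h C\mu+g)\rd W,\qquad Y(0)=0.
\]
In particular, $Y$ is centered. Hence $X=\mu+Y$ solves the equation in \eqref{mff} on $[0,\rho]$, with the deterministic forcing $f=\dot\mu-\h A\mu$ and the $\cV$-valued forcing $g$. Both are bounded independently of $\rho$. The final state $X(\rho)=Y(\rho)=\xi(\rho)$ is centered and belongs to $Q_k(b)$.

\smallskip\noindent{\bf Step 3: Removing the fluctuation.}
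Multiply each basis vector of block $j$ by $R_j$. This gives a basis $(\zeta_i)$ of $\cV$ contained in $Q_k(1)$. We can write $X(\rho)=\sum_ia_i\zeta_i$, where the $a_i$ are centered, $\cF_\rho$-measurable and bounded by $b$.

Let $(\xi^i,f^i,g^i)$ steer $\zeta_i$ to zero as in Corollary \ref{c-steer}, starting at time $\rho$ and using only the later increments of $W$. For $t\ge\rho$, put
\[
(X,f,g)=\sum_ia_i(\xi^i,f^i,g^i).
\]
By independence, $X$ remains centered, so it still solves the equation in \eqref{mff}. It reaches zero by time $\rho+cR^{2^{k-1}}\le c\rho^\alpha$. On the whole interval, $f$ and $g$ are bounded by $c$, and $\wt f,\wt g$ take values in $\cV\subseteq\cR$. Lemma \ref{l-real} proves \eqref{goal}.

\smallskip\noindent{\bf Step 4: Systems without mean-field terms.}
Here $\nu=\nu_0$, so $\cN\subseteq\cV$ by Lemma \ref{l-red}. The equations \eqref{forced} and \eqref{mff} coincide. Corollary \ref{c-steer} with $R=c\rho$ and Lemma \ref{l-real} give \eqref{goal} for $x_0\in\cV$, with $\alpha=2^{n-1}$.
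\end{proof}

\begin{corollary}\label{c-global}
Suppose that \eqref{mf} is exactly controllable. There are $r_1,r_2>0$ such that
\[
\{x_0\mid\dist(x_0,\cN)\le r_1\}\subseteq\cK\subseteq\{x_0\mid\dist(x_0,\cN)\le r_2\}.
\]
In particular, $\cK=\R^n$ if and only if $\h A$ has no eigenvalue with positive real part and $\Ran\h C\subseteq C\cV$. Without mean-field terms, the following are equivalent:
\begin{enumerate}[\rm(a)]
\item $\cK=\R^n$;
\item the pair $(A,C)$ is tame;
\item for every $p<\infty$, $\|\Phi(t)\|_p$ grows at most polynomially in $t$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\{\nu<1\}\subseteq\cK\subseteq\{\nu\le1\}$, and the finite seminorm $\nu$ is equivalent to $\dist(\cdot,\cN)$. With Theorem \ref{t-main}, this proves the first two assertions. Without mean-field terms, $\cR=\R^n$ and $\cN=\cV$, so (a) and (b) are equivalent. Lemma \ref{l-mom} shows that (b) implies (c). If (b) fails, Lemma \ref{l-dich}(ii) gives $\|\Phi_j(i\tau)\xi\|_p\ge2^i\|\xi\|$ for some diagonal block $\Phi_j$ of $\Phi$. Then (c) fails.
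\end{proof}

\subsection{Lower bounds and examples}

The successive squares in Section \ref{s-conf} are unavoidable. They occur when the coordinates are coupled alternately through the diffusion and through the drift.

In the constructions below we take
\begin{equation}\label{full}
m=2n,\qquad B=(I_n,0),\qquad D=(0,I_n),\qquad\bar B=\bar D=0,\qquad u=(f,g).
\end{equation}
Then \eqref{rank} holds, and we may take $\BL=\h\BL=I_n$. Deterministic inputs in \eqref{bw} can shift $x(0)$ by any vector. Hence every such system is exactly controllable, and $\cR=\R^n$.

\begin{theorem}\label{t-sharp}
Let $e_1,\dots,e_n$ be the standard basis of $\R^n$.
\begin{enumerate}[\rm(i)]
\item For every $n$, there is an exactly controllable system without mean-field terms such that $\cK=\R^n$ and $T^*(\rho e_n)\ge c\rho^{2^{n-1}}$ for all large $\rho$.
\item For every even $n$, there is an exactly controllable system \eqref{mf} such that $\cK=\R^n$ and $T^*(\rho e_n)\ge c\rho^{\,n2^{n-1}}$ for all large $\rho$.
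\end{enumerate}
\end{theorem}

\begin{proof}
Use \eqref{full} and set
\[
A=\sum_{j<n,\ j\text{ even}}e_je_{j+1}^\top,\qquad C=\sum_{j<n,\ j\text{ odd}}e_je_{j+1}^\top.
\]
Both matrices are strictly upper triangular, so $\cV=\R^n$. In each part, let $u\in\cU(T,\rho e_n,0)$ with $\|u\|_\infty\le1$. By Lemma \ref{l-reg}, its state is regular on $[0,\infty)$.

\smallskip
(i) Corollary \ref{c-global} gives $\cK=\R^n$. With $x_{n+1}=0$, the system is
\[
\md x_j=\begin{cases}
f_j\rd t+(x_{j+1}+g_j)\rd W,&j\text{ odd},\\
(x_{j+1}+f_j)\rd t+g_j\rd W,&j\text{ even}.
\end{cases}
\]
For $j<n$, Lemma \ref{l-landau}(ii) applies to $X=x_j$ and $Y=x_{j+1}$. Its first alternative holds for even $j$ and its second for odd $j$. Since $\|x_n\|_\infty\ge\rho$, applying it $n-1$ times gives $\|x_1\|_\infty\ge c\rho^{2^{n-1}}$ for large $\rho$. On the other hand, $x_1(t)=-\E[\int_t^Tf_1\rd s\mid\cF_t]$, so $\|x_1\|_\infty\le T$.

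\smallskip
(ii) Choose $\bar A$ and $\bar C$ so that
\[
\h A=\sum_{j<n}e_je_{j+1}^\top,\qquad\h C=e_{n-1}e_1^\top.
\]
The matrix $\h A$ is nilpotent. Since $n$ is even, $e_{n-1}=Ce_n$. Hence $\cK=\R^n$ by Corollary \ref{c-global}. The equation for the mean gives, for large $\rho$,
\[
\bar x_1(\rho)\ge\frac{\rho^n}{(n-1)!}-\sum_{i=1}^n\frac{\rho^i}{i!}\ge c\rho^n.
\]
Thus $Y=\wt x_n+\bar x_1$ satisfies $\|Y\|_\infty\ge c\rho^n$. Its diffusion coefficient is $g_n$, while that of $\wt x_{n-1}$ is $Y+g_{n-1}$. Lemma \ref{l-landau}(ii) gives $\|\wt x_{n-1}\|_\infty\ge c\rho^{2n}$.

For $j\le n-2$, the pairs $(\wt x_j,\wt x_{j+1})$ satisfy the hypotheses of that lemma as in (i), because $\|\wt f\|_\infty\le2$. Therefore
\[
c\rho^{\,n2^{n-1}}\le\|\wt x_1\|_\infty\le2T.\qedhere
\]
\end{proof}

\begin{example}
Let $n=1$. If $C\ne0$, then $\cV=0$; hence $C\cV=0$ in every case. An exactly controllable scalar system therefore has $\cK=\R$ if and only if $\h A\le0$ and $\h C=0$. The system of \cite[Example 4.12]{AGW} has $\h A=\h C=0$. Thus its endpoints $0$ and $1$ can be joined by a bounded control in any time, and every state can be steered to zero with arbitrarily small amplitude.

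In contrast, consider
\[
\md x=(-x+u_1)\rd t+(\E[x]+u_2)\rd W.
\]
The uncontrolled state is the Gaussian process $x_0e^{-t}(1+W(t))$, all of whose moments decay exponentially. Use no control before $T-1$, and then take $u_1(t)=x(t)-x(T-1)$ and $u_2=-\E[x]$. This null control has exponentially small $L^p$ norm for each $p<\infty$. Yet Lemmas \ref{l-reg} and \ref{l-landau}(i), applied near $t=0$, give $\nu(T,x_0)\ge|x_0|$ for every $T$. Hence the moment criterion of Corollary \ref{c-global} does not extend to mean-field systems.
\end{example}

\begin{example}
Consider an exactly controllable planar system without mean-field terms, with
$C=\kappa\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $\kappa\ne0$.
The pair $(A,C)$ is irreducible, and the only norms preserved by $e^{wC}$ are multiples of the Euclidean norm. By Lemma \ref{l-dich}(i) and Corollary \ref{c-global},
\[
\cK=\R^2\quad\Longleftrightarrow\quad A+A^\top+\kappa^2I_2\le0.
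\]
Otherwise $\cK$ is bounded. Unlike the deterministic criterion, this condition is not determined by the eigenvalues of the coefficients.
\end{example}

\begin{remark}
Suppose that \eqref{mf} is exactly controllable and that $C$ has no eigenvalue on the imaginary axis. Then $\cV=0$ by Lemma \ref{l-dich}(i). If the pair $(\h C,\h A)$ is also observable, then $\cN=0$. Thus $\cK$ is bounded for generic coefficients, however stable the drift may be.

Two questions are not settled here. With mean-field terms, the exact worst-case exponent of $T^*$ remains to be found; for even $n$ it lies between $n2^{n-1}$ and $(n+1)2^{n-1}$. Without \eqref{rank}, Example \ref{e-rank} shows that a criterion for bounded null controls must differ from the $L^2$ criterion of \cite{LW}, already on a fixed horizon.
\end{remark}

\end{document}
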